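# On the Width Needed to Train Recurrent and Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

How large must a multi-layer network be before gradient descent can make it fit random labels? Counting parameters shows that $n$ labels need width $\Omega(\sqrt n)$. Is that width enough when training starts from an ordinary random initialization?

We prove that it is, up to logarithmic factors. We study Elman recurrent networks and feedforward networks of any fixed depth, with smooth odd activations such as $\tanh$, a mean-subtraction step, and Gaussian inputs and labels. At width $\sqrt n\cdot\mathrm{polylog}(n)$, gradient descent with a constant step size drives the square loss to zero at a linear rate. All hidden matrices are trained. Their initial entries are independent Gaussians of the usual variance, no neuron is duplicated, and the output is not rescaled.

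At this width the iterates travel too far for the usual perturbation argument. We instead show that the *distribution* of the iterates keeps a Poincaré inequality throughout training. This inequality and the symmetries of the network control the tangent kernel and the Hessian.

# 1 Introduction

Neural networks trained by gradient methods can fit pure noise, even when the inputs are noise as well [22]. Allen-Zhu, Li and Song [2] gave one of the first explanations for multi-layer networks. They proved that gradient descent (GD) trains a recurrent neural network (RNN) to arbitrarily small error once its width $m$ is a large polynomial in the number of examples $n$. They left open why much smaller widths suffice in practice.

Later work lowered the polynomial for feedforward networks [3, 8, 15, 23], but these results still need a layer with at least $n$ neurons. A hidden matrix of that width has $n^2$ entries, whereas about $n$ parameters can represent the labels [20]. Oymak and Soltanolkotabi [16] observed experimentally that GD succeeds with $O(n)$ parameters, and posed the problem of closing the gap.

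**The obstacle.** Normalize the network so that each example has a gradient of norm about one. The initial residual has norm about $\sqrt n$, so the weights must travel a distance of about $\sqrt n$. For $n\ge m$, the Jacobian has Lipschitz constant about $\sqrt n/m$. The perturbation argument needs the product $n/m$ to be small, and so it stops at linear width.

Bombari, Amani and Mondelli [5] reach width $\widetilde O(\sqrt n)$ by changing the initialization. They duplicate the last hidden layer with opposite output weights, so that the initial output is zero, and they multiply the output weights by a large factor. The distance to travel then becomes tiny. With independent weights such rescaling gains nothing, because the initial residual grows along with the output.

## 1.1 Our Question

- *Can GD, started from independent Gaussian weights of the usual size, train a deep or recurrent network that has barely more weights than labels?*

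**Our Result.** We answer this for random data.

**Theorem (informal).** *Fix the depth or sequence length $L$. If $m\ge\sqrt n\cdot\mathrm{polylog}(n)$, then with high probability GD trains a mean-centered $\tanh$ network of width $m$, recurrent or feedforward, to loss $\delta$ on $n$ Gaussian examples in $O(\log(m/\delta))$ steps.*

**Our Contribution.**

- The width is optimal up to logarithmic factors. To our knowledge, no earlier convergence theorem for the square loss reaches this width for deep or recurrent networks without a duplicated or rescaled initialization.
- The recurrent theorem needs no contraction. It includes the case in which only the first token carries information, so that the label must be computed through the recurrence.
- We give a way to analyze trained weights that does not need them to be independent of the data (Theorems 2 and 3).

**Scope.** Our assumptions differ from those of [2], which allows ReLU, arbitrary separated data and polynomial dependence on $L$. The theorem of [5] also allows arbitrary labels. We need Gaussian data, smooth odd activations, constant $L$, and the centering described in Section 2.1.

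## 1.2 Other Related Works

For one hidden layer, about $n^2$ parameters suffice at the standard scale [16], and $n^{3/2}$ suffice under a different normalization [19]. Nearly linear counts are known when the network is scaled to stay close to its linearization [7, 14]. Montanari and Urbani [13] use non-rigorous dynamical mean-field theory to predict that two-layer networks interpolate noise with linearly many parameters. Constructions of small memorizing networks [20, 21] do not address whether GD finds them.

Several of our tools are borrowed. The matrix Poincaré inequality is due to Huang and Tropp [9], and iterating such inequalities follows [1, 17]. The norm bound for graphs of matrices is due to Mingo and Speicher [12]. Our removal of bad events is a continuous version of expander pruning [18]. The theme that GD stays incoherent with its data appears in [10], where it is proved by leave-one-out arguments.

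# 2 Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The coordinatewise product is $\circ$, and $\Pi=I-\mathbf 1\mathbf 1^\top/m$. We call the indices of a tensor its *legs*. Dividing the legs into row legs and column legs turns the tensor into a matrix, called a *flattening*.

## 2.1 Recurrent and Feedforward Networks

Fix $L\ge2$ and constants $\sigma>0$ and $\sigma_2,\dots,\sigma_L\ge0$. On input $x=(x_1,\dots,x_L)\in(\mathbb R^m)^L$, the network computes

$$z_1=x_1,\qquad h_\ell=\phi_\ell(z_\ell),\qquad z_\ell=\widehat W_\ell h_{\ell-1}+\sigma_\ell x_\ell,\qquad f=\frac{\mathbf 1^\top h_L}{\sqrt m},$$

where $\widehat W_\ell=\Pi_\ell W_\ell\Pi_{\ell-1}/\sqrt m$. We treat two architectures together.

- **Recurrent.** $W_2=\dots=W_L=W$, and $\Pi_\ell=\Pi$ for all $\ell$. This is an Elman network whose recurrent matrix is centered along its rows and columns.
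- **Feedforward.** The matrices $W_\ell$ are separate, $\Pi_L=\Pi$, and $\Pi_\ell=I$ for $\ell<L$. With all $\sigma_\ell=0$ and $\phi_1$ the identity, this is a multi-layer perceptron. Its last hidden layer subtracts the mean preactivation, as in layer normalization [4].

The trainable parameter $\theta$ consists of the matrices $W_\ell$ and carries the Frobenius norm. As in [2], the readout is fixed.

**Assumption 2.1.** *Each $\phi_\ell$ is odd, smooth and not identically zero, and its derivatives of every positive order are bounded. The function $\phi_L$ is not linear.*

**Assumption 2.2.** *The entries of the inputs $X=(x_{i,\ell})$, the labels $y_1,\dots,y_n$, and the entries of $\theta^{(0)}/\sigma$ are independent standard Gaussians.*

We collect these variables in one vector $\omega$, with law $\gamma$. Constants may depend on $L$, the activations, $\sigma$ and the $\sigma_\ell$. Our small parameter is

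$$\varepsilon=\sqrt{n+m}\,/\,m .$$

## 2.2 Objective and Gradient

Let $f_i$ be the output on example $i$, and let $r_i=f_i-y_i$. The objective is $\mathcal L=\frac12\|r\|^2$, and GD is $\theta^{(t+1)}=\theta^{(t)}-\eta\nabla\mathcal L(\theta^{(t)})$.

Back-propagation computes $\beta_L=\mathbf 1$, $g_\ell=\phi_\ell'(z_\ell)\circ\beta_\ell$ and $\beta_{\ell-1}=\widehat W_\ell^\top g_\ell$. Put

$$a_\ell=\Pi_\ell h_\ell/\sqrt m,\qquad b_\ell=\Pi_\ell g_\ell/\sqrt m .$$

Then $\nabla_{W_\ell}f=b_\ell a_{\ell-1}^\top$. In the recurrent case these terms are summed over $\ell$.

Let $J$ be the matrix with rows $J_i=\nabla_\theta f_i$, and let $K=JJ^\top$. Let $H$ be the derivative of $\sum_ir_i\nabla_\theta f_i$ with respect to $(\theta,X)$, with $r$ held fixed. The Hessian of $\mathcal L$ is $J^\top J$ plus the $\theta$-block of $H$.

**Fact 2.3 (symmetries).** *The following maps preserve $\gamma$ and commute with GD.*

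- **(S1)** *Negating the input and the label of one example $i$. This leaves every $\theta^{(t)}$ unchanged. It negates $r_i$, each $h_{i,\ell}$, and every $\theta$-derivative of $f_i$.*
- **(S2)** *Relabeling the neurons. In the recurrent case, one permutation acts on all layers. In the feedforward case, each layer has its own permutation, and neurons in layers $\ell<L$ may also change sign.*

The words *invariant* and *equivariant* refer to the finite group that these maps generate.

# 3 Our Results

**Theorem 1 (GD).** *There are constants $C_0,\eta_0,\lambda>0$ such that the following holds for both architectures. Fix $\eta\in(0,\eta_0]$, let $m$ be sufficiently large, and suppose*

$$n\le m^2/\log^{C_0}m .$$

*Then, with probability at least $1-e^{-\frac12\log^2m}$,*

$$\mathcal L(\theta^{(t)})\le(1-\eta\lambda/2)^t\,\mathcal L(\theta^{(0)})\qquad\text{for all }t\ge0 .$$

Conversely, if $n>(L-1)m^2$, the smooth map $\theta\mapsto(f_i)_{i\le n}$ has an image of measure zero. Almost surely, no choice of weights then fits the labels.

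**Main Technical Theorems.** The next two theorems concern weights that may depend on all of the data in an unspecified way.

**Definition 3.1.** Let $\Omega$ be an invariant set with $\gamma(\Omega)\ge\frac12$, let $\nu=\gamma(\cdot\mid\Omega)$, and let $\theta(\omega)$ be smooth and equivariant. The pair $(\Omega,\theta)$ is *admissible* if:

1. $\mathrm{Var}_\nu(u)\le256\,\mathbb E_\nu\|\nabla u\|^2$ for every smooth $u$.
2. On $\Omega$, all of $\|W_\ell^{(0)}\|/\sigma$, $\|x_{i,\ell}\|$ and $|y_i|$ are at most $4\sqrt m$.
3. On $\Omega$, $\|D_\omega\theta\|\le\log^2m$ and $\|W_\ell-W_\ell^{(0)}\|\le\varepsilon^{1/4}\sqrt m$.

We write $Y\prec a$ if $\|Y\|_{L^p(\nu)}\le(p\log m)^Ca$ for all $p\ge2$, where $C$ does not depend on $C_0$. This relation respects sums, products, and maxima over $\mathrm{poly}(m)$ variables. It implies $|Y|\le a\log^{C'}m$ except with probability $e^{-2\log^2m}$.

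Both theorems assume an admissible pair and $n\le m^2/\log^{C_0}m$, with $C_0$ and $m$ large.

**Theorem 2 (kernel).** *There are constants $0<\lambda<\Lambda$ such that $2\lambda I\preceq K\preceq\frac12\Lambda I$ with $\nu$-probability at least $1-e^{-\log^2m}$.*

**Theorem 3 (curvature).** *We have $\|H\|\prec\varepsilon$. For each trainable matrix $W$, we have $\|\nabla_W\mathcal L\|\prec\varepsilon\sqrt m$.*

**An Open Question.** Can the centering be removed? Without it, we expect $K$ to have about $m$ eigenvalues of order $n/m$, and their interaction with the lower layers to create negative curvature of constant order. Our estimates lose logarithms and could not absorb such a term.

## 3.1 Conclusion

On random data, GD uses the capacity of these networks up to logarithmic factors. The reason is that the trained weights remain a symmetric and stable function of many independent variables. Such weights cannot align with any small set of neurons or examples.

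# 4 Proof Sketch and Appendix Roadmap

The proof is an induction on time. If the iterates so far have small $H$, then GD expands perturbations very little, so the next iterate has a small derivative in $\omega$. It is therefore admissible, and Theorem 3 shows that its $H$ is small too.

The central step is Theorem 3. Discarding the signs in $\sum_ir_iD^2f_i$ gives the bound $n/m^{3/2}$, which is nearly $\sqrt m$. We cannot treat the signs as independent, because $r$ and $\theta$ were produced together.

We therefore apply a matrix Poincaré inequality repeatedly. Three kinds of term arise.

- A derivative in one example separates that example from the others, and leaves a sum of squares that is easy to bound.
- Many derivatives in $\theta$ make different examples almost orthogonal, with the same effect.
- The expectations left along the way are invariant tensors, which we bound by counting blocks of partitions.

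One more difficulty is that stability holds only on a good event, and conditioning on an event can destroy a Poincaré inequality. We enlarge the bad event slightly to restore the inequality. A potential function ensures that the losses add over time instead of multiplying.

Appendix A collects general tools. Appendices B and C bound the forward pass, the backward pass and the higher derivatives. Appendices D, E and F prove Theorems 2, 3 and 1.

# Appendix

# A Preliminaries

## A.1 Matrix Concentration

In this subsection $(\Omega,\theta)$ is admissible, $\mathbb E=\mathbb E_\nu$, and all matrices have size $\mathrm{poly}(m)$. Differentiating a matrix creates a new leg, which can be placed among the rows or among the columns.

**Lemma A.1** ([9]). *Let $F(\omega)$ be a smooth matrix. If $\|D_\omega F\|\prec a$ for both placements, then $\|F-\mathbb EF\|\prec a$.*

*Proof.* By Hermitian dilation we may assume that $F$ is symmetric and $\|\sum_j(\partial_jF)^2\|\prec a^2$. The measure $\nu\otimes\nu$ satisfies the same Poincaré inequality as $\nu$. On the product space put $G=F(\omega)-F(\omega')$ and $\Gamma=\sum_j(\partial_jG)^2$.

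For odd $p$ we have $\mathbb EG^p=0$. Computing in an eigenbasis of $G$ gives $\|\partial_j(G^p)\|_F^2\le2p^2\,\mathrm{tr}(G^{2p-2}(\partial_jG)^2)$. The Poincaré inequality for the entries of $G^p$ therefore yields

$$\mathbb E\,\mathrm{tr}\,G^{2p}\le512p^2\,\mathbb E\,\mathrm{tr}(G^{2p-2}\Gamma).$$

By Hölder's inequality, $(\mathbb E\,\mathrm{tr}\,G^{2p})^{1/p}\le512p^2(\mathbb E\,\mathrm{tr}\,\Gamma^p)^{1/p}$. Take $p\ge\log m$ and apply Jensen's inequality in $\omega'$. ∎

Suppose $F$ depends on $\omega$ through a map $S(\omega)$ with $\|D_\omega S\|\prec1$. By the chain rule, it then suffices to bound the derivative of $F$ in $S$. This always applies to $S=(\theta,X)$.

**Lemma A.2 (iteration).** *Let $S=(\theta,\xi)$ satisfy $\|D_\omega S\|\prec1$, let $F(\theta,\xi)$ be a smooth matrix, and let $Q$ be a constant. Suppose that, for every placement of the new legs and every $0\le j<Q$,*

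$$\|\mathbb ED_\theta^jF\|\prec a,\qquad\|D_\xi D_\theta^jF\|\prec a,\qquad\|D_\theta^QF\|\prec a .$$

*Then $\|F\|\prec a$.*

*Proof.* Lemma A.1 gives $\|D_\theta^jF\|\prec a$ for every placement, by downward induction on $j$. ∎

We always take $Q=42L$.

## A.2 Removing Bad Events

Let $\mathrm{Per}$ denote Gaussian perimeter. We use the standard properties of perimeter: compactness, lower semicontinuity, submodularity and the coarea formula [11]. Gaussian isoperimetry [6] gives $\mathrm{Per}(E)\ge\sqrt{2/\pi}\min\{\gamma(E),1-\gamma(E)\}$. Hence

$$\Phi(E):=\mathrm{Per}(E)-\gamma(E)/8\ \ge\ \gamma(E)/8\qquad\text{if }\gamma(E)\le3/4. \tag{A.1}$$

Call an invariant set $E$ *pruned* if $\gamma(E)\le\frac34$, $\Phi(E)\le\frac1{64}$, and no superset of measure at most $\frac34$ has smaller $\Phi$. The empty set is pruned. Every pruned set has $\gamma(E)\le8\Phi(E)\le\frac18$.

**Lemma A.3.** *Let $E$ be pruned, with complement $\Omega$.*

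*(a) If $\Omega$ is bounded, then it satisfies condition 1 of Definition 3.1.*

*(b) Let $R$ be invariant and locally Lipschitz, with $\|\nabla R\|\le M$ almost everywhere on $\Omega$. Suppose $\gamma(\Omega\cap\{R>\frac34\})\le\delta\le\frac12$ and $\Phi(E)+4M\delta\le\frac1{64}$. Then some pruned set $E'\supseteq E\cup\{R\ge1\}$ has $\Phi(E')\le\Phi(E)+4M\delta$.*

*Proof.* Let $u$ be locally Lipschitz with values in $[0,1]$. The product rule and the coarea formula, applied to $1-(1-u)\mathbb 1_\Omega$, give

$$\int_0^1\mathrm{Per}(E\cup\{u>s\})\,ds\le\mathrm{Per}(E)+\int_\Omega\|\nabla u\|\,d\gamma. \tag{A.2}$$

(a) Suppose $\gamma(\Omega\cap\{u>0\})\le\frac12$. Since $E$ is pruned, the integrand on the left is at least $\mathrm{Per}(E)+\gamma(\Omega\cap\{u>s\})/8$. Thus $\int_\Omega u\,d\gamma\le8\int_\Omega\|\nabla u\|\,d\gamma$. For a smooth $v$ with $\nu$-median zero, apply this to suitable multiples of $v_+^2$ and $v_-^2$. Cauchy–Schwarz gives $\int_\Omega v^2d\gamma\le256\int_\Omega\|\nabla v\|^2d\gamma$.

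(b) Let $u$ be $4R-3$ clipped to $[0,1]$. By (A.2), some invariant set $B=E\cup\{u>s\}$ with $0<s<1$ has $\Phi(B)\le\Phi(E)+4M\delta$.

Minimize $\Phi$ over supersets of $B$ of measure at most $\frac34$. A minimizer exists, and by (A.1) every minimizer has measure at most $\frac18$. By submodularity, the union of two minimizers is a minimizer. The union of the finitely many images of one minimizer under the symmetry group is the required $E'$. ∎

## A.3 Graphs of Matrices

A *diagram* is a finite multigraph with a weight vector in $\mathbb R^m$ at each vertex and an $m\times m$ matrix on each edge. Vertices may also carry open legs. To evaluate it, give each vertex an index in $[m]$ that agrees with the indices of its open legs. Then multiply the corresponding entries and sum over the remaining indices.

**Lemma A.4** (cf. [12]). *Suppose a connected diagram has at least one row leg and one column leg, and every bridge has an open leg on each side. Then its norm is at most the product of the spectral norms of its edges and the $\ell_\infty$ norms of its weights.*

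*Proof.* We order the vertices so that each has an input (an earlier neighbor or a column leg) and an output (a later neighbor or a row leg). Start with a path from a column leg to a row leg. Then repeatedly take an unused edge that touches the part already built.

- If the edge is not a bridge, extend it through new vertices until it returns to that part. Insert the new vertices between the two endpoints. If the endpoints coincide, first split that vertex into an input copy and an output copy, joined by an identity edge.
- If the edge is a bridge, extend it through new vertices to an open leg. Put this path at the start of the order for a column leg, and at the end for a row leg.

The diagram is now a composition of edge matrices and vertex maps, tensored with identities. A vertex with weight $w$ acts as $\sum_kw_k\,e_k^{\otimes b}(e_k^{\otimes a})^\top$ with $a,b\ge1$. This map has norm $\|w\|_\infty$. ∎

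# B Basic Properties of Admissible Weights

In Appendices B–E, $(\Omega,\theta)$ is admissible. On $\Omega$, the norms of $\widehat W_\ell$, $a_\ell$, $b_\ell$, $J_i$ and $\nabla_xf_i$ are bounded by a constant.

## B.1 Tame Vectors

Fix an example $x$. A vector $\mu(\theta,x)\in\mathbb R^m$ is *tame* if it is equivariant when one permutation acts on all layers, and

$$\|\mu\|\prec\sqrt m,\qquad\|D_{(\theta,x)}\mu\|\prec1 .$$

**Lemma B.1.** *A tame vector satisfies $\|\mu\|_\infty\prec1$. Tameness is preserved by sums, coordinatewise products, the maps $\phi_\ell^{(j)}$, and multiplication by $\Pi$, $\widehat W_\ell$ or $\widehat W_\ell^\top$. In particular, $z_\ell$, $h_\ell$, $\beta_\ell$ and $g_\ell$ are tame.*

*Proof.* By (S2) the coordinates of $\mu$ have the same law, so $|\mathbb E\mu_k|^2\le\mathbb E\|\mu\|^2/m\prec1$. Lemma A.1 gives $\mu_k-\mathbb E\mu_k\prec1$.

The closure properties follow from the product rule, this $\ell_\infty$ bound, and the inequality $\|\delta\widehat W_\ell\|\le\|\delta\theta\|/\sqrt m$. Finally, $\mathbf 1$ and the $x_\ell$ are tame. ∎

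**Lemma B.2.** *Consider a connected diagram of constant size with no open legs. Suppose its weights are tame and its edges are among $I,\Pi,\widehat W_\ell,\widehat W_\ell^\top$. Then its value is $\prec m$, and its gradient in $(\theta,x)$ has norm $\prec\sqrt m$.*

*Proof.* Attach an open leg to any vertex, called the root, and let $\mu$ be the resulting vector. The value is $\mathbf 1^\top\mu$, so it suffices to show that $\mu$ is tame. We use induction on the number of edges.

Suppose there is a bridge. The side away from the root evaluates to a tame vector, by induction. Multiply it by the matrix on the bridge and absorb it into the weight at the other endpoint. This leaves a smaller diagram with tame weights.

Suppose there is no bridge. Lemma A.4, with two legs at the root, gives $\|\mu\|_\infty\prec1$. Differentiating an edge changes $\mu$ by $\prec\|\delta\theta\|/\sqrt m$ in $\ell_\infty$, hence by $\prec\|\delta\theta\|$ in $\ell_2$. Differentiating a weight $w$ changes $\mu$ by $M\,\delta w$, where $M$ is the diagram with one leg at the root and one at that vertex. Lemma A.4 gives $\|M\|\prec1$. ∎

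## B.2 Different Examples

**Lemma B.3.** *For every $\ell$ and all $i\ne j$,*

$$\langle a_{i,\ell},a_{j,\ell}\rangle\prec m^{-1/2},\qquad\Big\|\sum_ia_{i,\ell}a_{i,\ell}^\top\Big\|+\Big\|\sum_ib_{i,\ell}b_{i,\ell}^\top\Big\|\prec\varepsilon^2m .$$

*Proof.* The inner product has mean zero by (S1), and its gradient is $\prec m^{-1/2}$ by tameness. Lemma A.1 gives the first bound.

Let $A_\ell$ and $B_\ell$ be the matrices with rows $a_{i,\ell}$ and $b_{i,\ell}$. Their means vanish, because the range of $\Pi_\ell$ contains no nonzero invariant vector. By the chain rule, the differential of row $i$ is a sum of $O(1)$ terms of the forms

$$m^{-1/2}M_i\,\delta x_{i,s},\qquad m^{-1/2}M_i\,\delta W_s\,a_{i,s-1},\qquad m^{-1/2}M_i\,\delta W_s^\top b_{i,s},$$

with $\|M_i\|\prec1$. For $A_\ell$, only the first two forms occur, and $s\le\ell$. For $B_\ell$, the third form occurs only with $s>\ell$.

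If the new leg is placed with $i$, the squared norm of each term is at most a constant times $m^{-1}\|\sum_iM_iM_i^\top\|\prec n/m$.

If it is placed on the other side, the first form is block diagonal and has norm $\prec1$. The second form has Gram matrix $m^{-1}\langle M_i,M_j\rangle_F\langle a_{i,s-1},a_{j,s-1}\rangle$. By Schur's inequality, this matrix has norm at most $\max_i\|M_i\|^2\,\|A_{s-1}\|^2$. The third form is bounded in the same way through $\|B_s\|$.

Since $\varepsilon^2m=1+n/m$, Lemma A.1 bounds the $A_\ell$ by upward induction. It then bounds the $B_\ell$ by downward induction. ∎

# C Higher Derivatives

## C.1 The Tree Expansion

Differentiate $f$ in $k\ge1$ weight directions $U_1,\dots,U_k$ and in at most one input direction $v$. Here $k$ is a constant. For a nonempty set $B$ of these directions,

$$D_Bh_\ell=\sum_{\text{partitions }\mathcal P\text{ of }B}\phi_\ell^{(|\mathcal P|)}(z_\ell)\circ\prod_{B'\in\mathcal P}D_{B'}z_\ell,$$

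$$D_Bz_\ell=\widehat W_\ell D_Bh_{\ell-1}+\frac1{\sqrt m}\sum_{U\in B}\Pi_\ell U^{(\ell)}\Pi_{\ell-1}D_{B\setminus U}h_{\ell-1}+\mathbb 1_{B=\{v\}}\sigma_\ell v_\ell .$$

The product is coordinatewise, and $U^{(\ell)}$ is the component of $U$ that perturbs $W_\ell$. For $\ell=1$ only the last term appears, with $\sigma_1=1$.

Unfolding these identities writes the derivative as a sum of $O(1)$ *tree terms*. Each is a rooted tree of depth less than $L$, in which a vertex with $j$ branches below it has weight $\phi_\ell^{(j)}(z_\ell)$. Each $U$ labels exactly one edge, and the other edges carry matrices $\widehat W_\ell$.

Call a $U$-edge, or the corresponding leg, *terminal* if it is applied to an undifferentiated $h_{\ell-1}$. Every branch ends in a terminal edge or in $v$. So a tree without $v$ has at least $k/L$ terminal legs.

Each weight leg consists of two *half-legs*, the row index and the column index of $U$. We count the input leg as one half-leg. Now cut all the $U$-edges. A terminal edge leaves a factor $a_{\ell-1}$ on its lower half-leg. The rest of the tree falls into $c$ *pieces*, where $c-1$ is the number of non-terminal $U$-edges. Therefore

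$$T=m^{-c/2}\bigotimes(\text{pieces})\otimes\bigotimes(\text{terminal factors }a_{\ell-1}), \tag{C.1}$$

where each weight half-leg passes through its projection $\Pi_\ell$.

**Lemma C.1.** *Let $T$ be a tree term.*

*(a) $\|T\|_F\prec1$. This remains true if any terminal factors are deleted.*

*(b) Flatten $T$ so that both sides are nonempty and all row legs are weight legs. Then either $\|T\|\prec1/m$, or $T=w\otimes T'$, where $w$ is some $a_\ell$ or $b_\ell$ on a row half-leg and $\|T'\|\prec m^{-1/2}$.*

*Proof.* Follow the root downward to the first vertex that branches or has an open half-leg. Summing out this initial path multiplies the weight of that vertex by $\beta_\ell$. After this, all weights are tame, and every end vertex of every piece has an open half-leg.

Call a piece *mixed* if it has both row and column half-legs. A mixed piece has norm $\prec1$ by Lemma A.4.

Every piece has Frobenius norm $\prec\sqrt m$. If it has at least two half-legs, flatten one against the others; the result has rank at most $m$ and norm $\prec1$. If it has only one, it is the root piece and equals $\sqrt m\,b_\ell$. Together with (C.1), this proves (a).

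For (b), at least one piece is mixed, because the tree is connected. If two are mixed, (C.1) gives $\|T\|\prec1/m$. Suppose exactly one is mixed. Then (C.1) gives the bound $m^{-1/2}$, and it remains to find $w$. If some row leg is terminal, take its factor $a_{\ell-1}$.

Otherwise every branch ends in a column leg, so the mixed piece lies below every row leg. No piece between the root and a row leg is then mixed, and hence the root piece has only row legs. Each of them has the unique mixed piece below it, so there is only one. The root piece is therefore $\sqrt m\,b_\ell$, and we take $w=b_\ell$. ∎

## C.2 Summing over Examples

Let $T_i$ be a fixed derivative of $f$, or a fixed tree term, evaluated at example $i$. Declare some of its legs *own* and the others *outer*, with at least one weight leg outer. The *stack* of the $T_i$ is the matrix whose rows are indexed by $i$ and the own legs, and whose columns are indexed by the outer legs.

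An outer input leg is a coordinate of $X$, so it also records the example. In that case the stack is block diagonal.

**Corollary C.2.**

*(a) A stack with at least one own leg has norm $\prec\varepsilon$.*

*(b) If $T_i$ has one row leg, which is a weight leg, and at least one column leg, then $\|JT_i\|_F\prec\varepsilon$.*

*(c) If a tree term has at least 20 terminal column legs, then $\|T_iT_j^\top\|\prec m^{-10}$ for $i\ne j$.*

*Proof.* It suffices to treat a single tree term.

(a) In the block diagonal case, each block has norm $\prec m^{-1/2}\le\varepsilon$ by Lemma C.1(b). Otherwise, flatten $T_i$ with the outer legs as rows. By Lemmas C.1(b) and B.3, the squared norm of the stack is

$$\Big\|\sum_iT_iT_i^\top\Big\|\prec\frac n{m^2}+\frac1m\cdot\varepsilon^2m\le2\varepsilon^2 .$$

(b) We bound $\sum_l\|T_i^\top J_l\|^2$. In the first case of Lemma C.1(b), this sum is $\prec n/m^2$. In the second case, view $J_l$ as an $m\times m$ matrix, which is a sum of terms $b_{l,\ell}a_{l,\ell-1}^\top$. Lemma B.3 gives $\sum_l(\|J_lw\|^2+\|J_l^\top w\|^2)\prec\varepsilon^2m$, and $\|T'\|^2\prec1/m$.

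(c) The product contains 20 factors $\langle a_{i,\ell},a_{j,\ell}\rangle$, each $\prec m^{-1/2}$. The rest is $\prec1$ by Lemma C.1(a). ∎

# D The Kernel Bound (Theorem 2)

**Lemma D.1.** *Every stack of a derivative of $f$ has norm $\prec1$. In particular, $\|J\|\prec1$.*

*Proof.* Corollary C.2(a) covers stacks with an own leg, and Lemma C.1(a) covers the block diagonal ones. It remains to treat the matrix with rows $D_\theta^kf_i$.

Apply Lemma A.2 with $\xi=X$. The expectations vanish by (S1). Terms with an $X$-derivative or an own leg are already covered. In the remaining term, every tree has at least $Q/L$ terminal legs, all outer. Its Gram matrix has diagonal entries $\prec1$ and off-diagonal entries $\prec m^{-10}$. Since $n\le m^2$, its norm is $\prec1$. ∎

**Lemma D.2.** $\|K-\mathrm{diag}(K)\|\prec\varepsilon$.

*Proof.* Apply Lemma A.2 to $K-\mathrm{diag}(K)$ with $\xi=X$. The expectations vanish by (S1). Deleting the diagonal blocks of a matrix at most doubles its norm, so we may bound the other terms for $K$ itself.

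By the Leibniz rule, each term pairs a derivative $T_i$ of $f_i$ with a derivative $T'_l$ of $f_l$ along one weight leg. The row index contains $i$ and the column index contains $l$. Call a free leg *own* if it is placed on the same side as its example.

The matrix is the product of the stack of $T$ and the transposed stack of $T'$, each tensored with an identity. If any leg is own, Corollary C.2(a) and Lemma D.1 give the bound $\varepsilon$.

Suppose no leg is own. After transposing if necessary, $T$ carries the $X$-derivative or at least $Q/2$ of the new weight legs. Split $T$ into tree terms. View $T_i$ and $T'_l$ as matrices whose only row leg is the paired leg. Block $(i,j)$ of the Gram matrix is then

$$\sum_lT_l'^\top T_iT_j^\top T'_l .$$

For $i\ne j$, this block vanishes if $T$ carries the $X$-derivative. Otherwise $T$ has at least 21 terminal legs, and the block is $\prec nm^{-10}$ by Corollary C.2(c). These blocks contribute $\prec n^2m^{-10}\le\varepsilon^2$ in total.

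For $i=j$ there are two cases. If $T'_l=J_l$, the block equals $\|JT_i\|_F^2\prec\varepsilon^2$. Otherwise its norm is at most $\|T_i\|^2\|\sum_lT_l'^\top T'_l\|\prec\varepsilon^2$, by Corollary C.2(a) with the paired leg declared own. ∎

**Lemma D.3.** *There is a constant $c>0$ such that $K_{ii}(\theta^{(0)})\ge c$ with $\gamma$-probability $1-o(1)$.*

*Proof.* We use Gram–Schmidt conditioning, as in [2]. We claim by induction that, in probability, $\|a_\ell\|^2\to c_\ell>0$ and $\langle a_\ell,a_s\rangle\to0$ for $s<\ell$. This is clear for $\ell=1$.

Condition on the computation through layer $\ell-1$. It has revealed $W_\ell$ at most on the span of $a_1,\dots,a_{\ell-2}$. The vector $a_{\ell-1}$ is within $o(1)$ of the orthogonal complement of that span, and on this complement $W_\ell$ is a fresh Gaussian matrix. So $z_\ell$ is within $o(\sqrt m)$ of a fresh Gaussian vector with coordinate variance $s_\ell^2=\sigma^2c_{\ell-1}+\sigma_\ell^2>0$. Since $\phi_\ell$ is odd and Lipschitz, the law of large numbers proves the claim.

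In the same way, $\|b_L\|^2\to\mathrm{Var}\,\phi_L'(s_Lg)$ for a standard Gaussian $g$. This limit is positive because $\phi_L$ is not linear. Asymptotic orthogonality now gives $K_{ii}\ge\|b_L\|^2\|a_{L-1}\|^2-o(1)$. ∎

*Proof of Theorem 2.* Mark quantities at initialization with a superscript $0$. Definition 3.1 gives $\|z_\ell-z_\ell^0\|=O(\varepsilon^{1/4}\sqrt m)$. Also,

$$g_\ell-g_\ell^0=(\phi_\ell'(z_\ell)-\phi_\ell'(z_\ell^0))\circ\beta_\ell+\phi_\ell'(z_\ell^0)\circ(\beta_\ell-\beta_\ell^0),$$

and $\|\beta_\ell\|_\infty\prec1$. Downward induction gives $\|g_\ell-g_\ell^0\|\prec\varepsilon^{1/4}\sqrt m$, and hence $K_{ii}-K_{ii}^0\prec\varepsilon^{1/4}$.

By Lemma D.3 and $\gamma(\Omega)\ge\frac12$, we obtain $c/2\le\mathbb EK_{ii}\le O(1)$ when $C_0$ and $m$ are large. Lemma C.1(b) bounds the gradient of $K_{ii}$ by $\prec m^{-1/2}$, so $K_{ii}-\mathbb EK_{ii}\prec\varepsilon$. Lemma D.2 completes the proof. ∎

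# E The Curvature Bound (Theorem 3)

The residual satisfies $D_\omega r=JD_\omega\theta+D_Xf\,D_\omega X-D_\omega y$. The matrix $D_Xf$ is block diagonal with bounded blocks, so Lemma D.1 gives $\|D_\omega r\|\prec1$. By (S1) we have $\mathbb Er=0$, and therefore

$$\|r\|_\infty\prec1. \tag{E.1}$$

## E.1 The Expectations

**Lemma E.1.** *Let $k\ge2$ be a constant, and put $M=\sum_i\mathbb E[r_iD_\theta^kf_i]$. Every flattening of $M$ with both sides nonempty has norm $\prec\varepsilon^2$.*

*Proof.* In the feedforward case, fix which matrix each leg refers to; there are $O(1)$ choices. The tensor $M$ then has $2k$ half-legs. It is unchanged when one permutation acts on all of them.

For a partition $\pi$ of the half-legs, let $\delta_\pi$ be the indicator that the indices are constant on each block. Let $\delta'_\pi$ require in addition that different blocks have different indices. Thus $\delta_\pi=\sum_{\rho\ge\pi}\delta'_\rho$, where the sum runs over coarsenings of $\pi$.

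Let $\mathrm{two}(\pi)$ count the blocks that contain both row and column half-legs, and put

$$w(\pi)=\tfrac12\big(|\pi|+\mathrm{two}(\pi)\big).$$

Merging two blocks increases neither $w$ nor $|\pi|-\mathrm{two}(\pi)$.

**Step 1.** We show that if $\pi$ has no singleton block, then

$$\langle\delta_\pi,D_\theta^kf_i\rangle\prec m^{w(\pi)-2}. \tag{E.2}$$

Take a tree term and cut its $U$-edges, this time keeping the end vertices with weights $h_\ell$. Create one new vertex of weight $\mathbf 1$ for each block of $\pi$. Join each half-leg to its block by an edge carrying $\Pi_\ell$. The contraction with $\delta_\pi$ equals $m^{-(k+1)/2}$ times the value of this diagram.

Suppose the diagram has $s$ connected components. By Lemma B.2, the contraction has gradient

$$\prec m^{-(k+1)/2}\,m^{s-1/2}=m^{s-k/2-1}.$$

To bound $s$, form a multigraph whose vertices are the components and whose edges are the $k$ legs. It is connected, because the tree was connected. Every component contains a block, and every block has at least two half-legs. So all degrees are at least two. Hence $k\ge s$, with equality only if the multigraph is a cycle.

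Let $u$ count the components that meet both a row leg and a column leg. Connectivity gives $u\ge1$, and in a cycle $u\ge2$. In either case $k+u\ge s+2$.

Each of these $u$ components contains at least two blocks or a block that meets both sides. Thus $2w(\pi)\ge s+u$. Adding the two inequalities gives $k+2w(\pi)\ge2s+2$, that is,

$$s-k/2-1\le w(\pi)-2 .$$

The left side of (E.2) therefore has gradient $\prec m^{w(\pi)-2}$. Its mean is zero by (S1), so Lemma A.1 proves (E.2).

**Step 2.** We show that $\langle\delta'_\pi,M\rangle\prec\varepsilon^2m^{w(\pi)}$ for every $\pi$, by induction from coarse partitions to fine ones.

If $\pi$ has a singleton in a layer with $\Pi_\ell=I$, the sign changes in (S2) give $\langle\delta'_\pi,M\rangle=0$.

In all other cases, $\langle\delta_\pi,M\rangle\prec\varepsilon^2m^{w(\pi)}$. Indeed, if $\pi$ has a singleton in a layer with $\Pi_\ell=\Pi$, this pairing vanishes because $\Pi\mathbf 1=0$. If $\pi$ has no singleton, use (E.1), (E.2) and $n\le\varepsilon^2m^2$. Subtracting the strictly coarser terms $\langle\delta'_\rho,M\rangle$ proves the claim, since $w(\rho)\le w(\pi)$.

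**Step 3.** By permutation invariance, $M=\sum_\pi c_\pi\delta'_\pi$. The tensor $\delta'_\pi$ has $\Theta(m^{|\pi|})$ nonzero entries, so Step 2 gives $c_\pi\prec\varepsilon^2m^{w(\pi)-|\pi|}$.

In the flattening of $\delta_\pi$, a block that meets both sides has norm 1, and any other block has norm $\sqrt m$. Hence

$$\|\delta_\pi\|=m^{(|\pi|-\mathrm{two}(\pi))/2}=m^{|\pi|-w(\pi)}.$$

Inclusion–exclusion over coarsenings gives the same bound for $\delta'_\pi$, up to a constant. Each of the $O(1)$ terms $c_\pi\delta'_\pi$ therefore has norm $\prec\varepsilon^2$. ∎

## E.2 Proof of Theorem 3

**The matrix $H$.** The $X$-block of $H$ is a transposed stack whose input leg is own, with blocks multiplied by $r_i$. It is $\prec\varepsilon$ by Corollary C.2(a) and (E.1).

For the $\theta$-block $\sum_ir_iD_\theta^2f_i$, apply Lemma A.2 with $\xi=(X,r)$. Lemma E.1 bounds the expectations.

A derivative in $X$ or $r$ introduces a leg that records the example. The result is a stack with a weight leg on each side, whose blocks are multiplied by $r_i$ or by 1. It is $\prec\varepsilon$ by Corollary C.2(a).

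At order $Q$, each tree term has at least 40 terminal legs. After transposing if necessary, at least 20 of them are column legs. Corollary C.2(a) and (c) give

$$\Big\|\sum_ir_iT_i\Big\|^2\le\|r\|_\infty^2\Big(\Big\|\sum_iT_iT_i^\top\Big\|+\sum_{i\ne j}\|T_iT_j^\top\|\Big)\prec\varepsilon^2+n^2m^{-10}.$$

Hence $\|H\|\prec\varepsilon$.

**The gradient.** Let $G=\sum_ir_i\nabla_Wf_i$, an $m\times m$ matrix. We apply Lemma A.1 with $S=(\theta,X,r)$.

The derivative of $G$ in $(\theta,X)$ has norm at most $\|H\|$ as a map into the Frobenius norm. Both of its placements therefore have norm at most $\sqrt m\|H\|\prec\varepsilon\sqrt m$. Both placements of the derivative in $r$ have squared norm $\prec\varepsilon^2m$, by Lemma B.3.

By (S2), $\mathbb EG$ is zero in the feedforward case and a multiple of $\Pi$ in the recurrent case. So $\|\mathbb EG\|\le\mathbb E\|J^\top r\|/\sqrt{m-1}\prec\sqrt{n/m}$. It follows that $\|G\|\prec\varepsilon\sqrt m$. ∎

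# F Convergence Rate of Gradient Descent (Theorem 1)

Take $\lambda$ and $\Lambda$ from Theorem 2, and put $\eta_0=1/(2\Lambda+1)$. Let $T=\lceil C_1\eta^{-1}\log m\rceil$, where the constant $C_1$ is chosen in Step 3. For real $\tau\ge0$, define $\theta^{(\tau)}$ by linear interpolation between the iterates. Call time $\tau$ *regular* if, at $\theta^{(\tau)}$,

$$\lambda I\preceq K\preceq\Lambda I,\qquad\|H\|\le\sqrt\varepsilon,\qquad\max_W\|\nabla_W\mathcal L\|\le\sqrt{\varepsilon m}.$$

**Step 1: regularity implies stability.** Suppose condition 2 of Definition 3.1 holds at $\omega$, and the times $0,\dots,t$ are regular, where $t<T$. For $s\in[0,1]$,

$$D_\omega\theta^{(t+s)}=(I-s\eta J^\top J)D_\omega\theta^{(t)}-s\eta J^\top(D_Xf\,D_\omega X-D_\omega y)-s\eta H\,D_\omega(\theta^{(t)},X),$$

with $J$ and $H$ evaluated at time $t$. The matrix $I-s\eta J^\top J$ has norm at most one, so

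$$\|D_\omega\theta^{(t+s)}\|\le(1+\eta\sqrt\varepsilon)\|D_\omega\theta^{(t)}\|+O(\eta).$$

For large $C_0$ we have $\eta T\sqrt\varepsilon\le\varepsilon^{1/4}\le1$. Iterating gives $\|D_\omega\theta^{(t+s)}\|=O(\log m)$. Summing the gradient bounds gives $\|W_\ell^{(t+s)}-W_\ell^{(0)}\|\le\varepsilon^{1/4}\sqrt m$, which also justifies the bound $\|D_Xf\|=O(1)$ used above. Thus $\theta^{(t+s)}$ satisfies condition 3 at $\omega$.

**Step 2: all times up to $T$ are regular.** We construct pruned sets $E_{-1}\subseteq E_0\subseteq\dots\subseteq E_T$. Outside $E_t$, condition 2 will hold and every time in $[0,t]$ will be regular.

To obtain $E_{-1}$, apply Lemma A.3(b) to the empty set. Take $R$ to be the largest quantity in condition 2, divided by $4\sqrt m$. Gaussian tail bounds give $\Phi(E_{-1})\le e^{-\Omega(m)}$. The complement of $E_{-1}$ is bounded.

Suppose $E_{t-1}$ has been constructed, and let $\Omega$ be its complement. By Lemma A.3(a), Fact 2.3 and Step 1, the pair $(\Omega,\theta^{(\tau)})$ is admissible for every $\tau\in[t-1,t]$ with $\tau\ge0$. Let $R(\omega)$ be the maximum over these $\tau$ of

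$$\max\Big\{\frac{3\lambda-\lambda_{\min}(K)}{2\lambda},\ \frac{\|K\|}\Lambda,\ \frac{\|H\|}{\sqrt\varepsilon},\ \frac{\max_W\|\nabla_W\mathcal L\|}{\sqrt{\varepsilon m}}\Big\}.$$

This function is invariant and locally Lipschitz. Where $R\le1$, all of these times are regular.

On $\Omega$, the weights, the data and $D_\omega\theta^{(\tau)}$ are polynomially bounded. Hence the displayed quantity has derivatives at most $\mathrm{poly}(m)$ in both $\omega$ and $\tau$. Apply Theorems 2 and 3 on a grid of $\mathrm{poly}(m)$ values of $\tau$. A union bound gives

$$\gamma(\Omega\cap\{R>3/4\})\le\mathrm{poly}(m)\,e^{-\log^2m}.$$

Lemma A.3(b) now produces $E_t$ with $\Phi(E_t)\le\Phi(E_{t-1})+\mathrm{poly}(m)\,e^{-\log^2m}$. Summing over $t$ shows that the smallness hypothesis of that lemma holds throughout, and that

$$\gamma(E_T)\le8\Phi(E_T)\le e^{-\frac12\log^2m}.$$

**Step 3: convergence.** Fix $\omega\notin E_T$. Along each of the first $T$ segments, the Hessian of $\mathcal L$ has norm at most $\Lambda+1\le1/\eta$. Therefore

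$$\mathcal L(\theta^{(t+1)})\le\mathcal L(\theta^{(t)})-\tfrac\eta2\,r^\top Kr\le(1-\eta\lambda)\,\mathcal L(\theta^{(t)})\qquad(t<T).$$

In the unit ball around $\theta^{(T)}$, the Jacobian $J$ is $m^{C_2}$-Lipschitz, for a constant $C_2$ that does not depend on $C_0$ or $C_1$. Since $\mathcal L(\theta^{(0)})=O(nm)$, we can choose $C_1$ so that $\|r\|\le m^{-2C_2-2}$ at time $T$.

Consider the ball of radius $m^{-C_2-1}$ around $\theta^{(T)}$. In it we have $\frac\lambda2I\preceq K\preceq2\Lambda I$ and $\|r\|=O(m^{-C_2-1})$, so the Hessian has norm at most $2\Lambda+1$. Each step inside this ball multiplies the loss by at most $1-\eta\lambda/2$.

Each such step has length at most $\eta\sqrt{2\Lambda}\|r\|$. These lengths sum to $O(m^{-2C_2-2})$, so by induction the iterates never leave the ball. The claimed rate therefore holds for all $t$. ∎
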